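# Precision Limits of Inference Attack in Constant-Step Distributed Gradient Descent: From Interpolation to Manipulation

Claude

*Autonomous unpublished manuscript*

***Abstract*— We ask how accurately a malicious neighbor can infer a critical agent's local objective in distributed gradient descent with a constant step size. The objectives are analytic and strongly convex on $\mathbb R^n$, each update carries an unknown error of size at most $2^{-b}$, and the attacker may alter its messages by at most $2^{-a}$. We prove that no attack can guarantee more than $O(b^{1/(n+1)}+b/a)$ bits of the local gradient on a fixed ball. On regular instances, the same limit holds for the local minimizer, and an attacker that observes the whole neighborhood attains it up to an instance-dependent constant factor. Regularity holds for almost every small step size and initial state, provided that the local and global minimizers differ and the global Hessian satisfies a Diophantine condition. On these instances, passive interpolation yields $\Theta(b^{1/(n+1)})$ bits, while manipulation of any fixed amplitude yields $\Theta(b)$.**

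## I. Introduction

In distributed gradient descent (DGD) [1], agents exchange states and keep their objectives to themselves. The states nevertheless carry information about the objectives, and it is important to know how much.

One line of work asks which gradient values can be reconstructed. Yan *et al.* [2] give topological conditions, El Mrini *et al.* [3] attack distant agents, and Maithripala *et al.* [4] treat gradient tracking with local updates. Farokhi *et al.* [5] study the recovery of an entire objective when it is quadratic. A second line lets the attacker send false data, in order to identify the network [6] or to override a neighbor's state [7].

Xu *et al.* [8] use both ideas to target a critical agent's gradient and minimizer. Their passive attack interpolates the gradient along the agent's trajectory. Its error bound concerns exact scalar data and the interval spanned by the samples. Their active attack steers the agent to its own minimizer, which also moves the limit of the network. This leaves open how accurate the best passive attack is away from the trajectory, and how much manipulation is needed to do better.

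The closest mathematical results concern analytic continuation. Demanet and Townsend [9] show that sufficiently many $b$-bit samples on an interval determine $\Theta(b)$ bits at nearby points outside it. Coman and Poletsky [10] obtain sharp polynomial estimates on a continuous exponential curve in $\mathbb C^2$. Shumaylov *et al.* [11] characterize when one trajectory determines an analytic vector field, and prove stability under mixing. The samples in DGD are of a different kind. They form a discrete sequence that collapses geometrically, they are a projection of a larger nonlinear system, and the attacker can move them.

We determine the attainable accuracy for constant steps and analytic objectives. With update errors $2^{-b}$ and manipulation amplitude $2^{-a}$, it is governed by

$$K\triangleq b^{1/(n+1)}+\frac ba. \tag{1}$$

Our contributions are the following.

- On every instance, no attack can guarantee more than $O(K)$ bits of the gradient on a fixed ball. This holds even if the attacker is adaptive, sees all states forever, and knows all other objectives.
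- On regular instances (Definition 1), the same limit holds for the minimizer, and an attack with full neighborhood information obtains $\Omega(K)$ bits of both targets.
- Almost every small step size and initial state give a regular instance, if the local and global minimizers differ and the Hessian eigenvalues at the global minimizer are Diophantine.

That $b/a$ bits are attainable rests on classical extrapolation, as in [9]. To our knowledge, the exponent $1/(n+1)$ and the matching limit for all amplitudes are new.

Sec. II sets up the model and an interpolation lemma. Sec. III proves the limits and Sec. IV gives the attack. Sec. V treats regularity and an example, and Sec. VI concludes.

## II. Problem Formulation and Preliminaries

### A. Problem Formulation

The $N$ agents of a connected undirected graph minimize $f=\sum_i f_i$ over $\mathbb R^n$. Let $x^*$ be the minimizer of $f$. Agent $c$ is the critical agent, $x_c^*$ is the minimizer of $f_c$, and the attacker $m$ is a neighbor of $c$.

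Fix $0<\zeta<L\le M$ and $r>0$, and let $S_r=\{x\in\mathbb C^n:\|\operatorname{Im}x\|_\infty<r\}$. Let $\mathcal F$ be the class of real functions $g$ on $\mathbb R^n$ that extend holomorphically to $S_r$ and satisfy

$$\inf_{\mathbb R^n}\lambda_{\min}(\nabla^2g)>\zeta,\qquad \sup_{\mathbb R^n}\|\nabla^2g\|<L,\qquad \sup_{S_r}\|\nabla^2g\|<M .$$

**Assumption 1.** *Every $f_i$ belongs to $\mathcal F$.*

**Assumption 2.** *The matrix $W=(w_{ij})$ is symmetric, doubly stochastic and positive semidefinite. Its off-diagonal entries are positive exactly on the edges. The step size is a constant $\alpha\in(0,1/(2L)]$.*

These assumptions are in force throughout. They cover lazy Metropolis weights and, for suitable parameters, strongly convex quadratics and regularized logistic losses. Analyticity helps the attacker, since otherwise $f_c$ could be changed freely away from the trajectory.

At iteration $t$, agent $m$ sends $x_m^t+u^t$ to agent $c$ and is otherwise honest. A *run* is a sequence

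$$x_i^{t+1}=\sum_jw_{ij}x_j^t-\alpha\nabla f_i(x_i^t)+\mathbf 1_{i=c}\,w_{cm}u^t+e_i^t, \tag{2}$$

where

$$\|e_i^t\|\le\delta\triangleq2^{-b},\qquad \|u^t\|\le\eta\triangleq2^{-a},\qquad b\ge1,\quad a\in[1,\infty].$$

The errors $e_i^t$ model finite precision, and the attacker knows only their bound. The injections $u^t$ may depend on everything observed so far. The passive case is $a=\infty$.

We call $\tilde f\in\mathcal F$ *consistent* with a run if, for all $t$,

$$\Big\|x_c^{t+1}-\sum_jw_{cj}x_j^t-w_{cm}u^t+\alpha\nabla\tilde f(x_c^t)\Big\|\le\delta. \tag{3}$$

Such an $\tilde f$ can replace $f_c$ without changing any state in the network. Write $\tilde x^*$ for its minimizer and fix a ball $\Omega\subset\mathbb R^n$. Taking suprema over consistent $\tilde f$, define

$$U_\Omega\triangleq\sup_{\tilde f}\sup_{x\in\Omega}\|\nabla\tilde f(x)-\nabla f_c(x)\|,\qquad U_*\triangleq\sup_{\tilde f}\|\tilde x^*-x_c^*\|.$$

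As usual in optimal recovery [12], any consistent function estimates $x_c^*$ within $U_*$, and no estimator can guarantee an error below $U_*/2$. We therefore call $\log_2(1/U_*)$ the number of bits obtained, and likewise for $U_\Omega$. The two targets are linked by

$$\zeta\|\tilde x^*-x_c^*\|\le\|\nabla\tilde f(x_c^*)-\nabla f_c(x_c^*)\|\le L\|\tilde x^*-x_c^*\|. \tag{4}$$

An *instance* consists of $W$, $\alpha$, the objectives and the initial states. The letter $C$ denotes positive constants that may change between occurrences. Constants may depend on the instance, $n$, $\mathcal F$ and $\Omega$, but never on $a$, $b$, the injections or the errors.

### B. The Nominal Trajectory

Stack the states into $X\in\mathbb R^{Nn}$. Put $F(X)=\sum_if_i(x_i)$ and $\Psi(X)=(W\otimes I)X-\alpha\nabla F(X)$. The Jacobian of $\Psi$ is symmetric with spectrum in $[-\alpha L,1-\alpha\zeta]$. Hence $\Psi$ is a contraction with factor $q=1-\alpha\zeta$ and has a fixed point $X^\infty$.

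Let $z^t$ be the state of agent $c$ when there are no errors or injections. We translate coordinates so that $z^t\to0$. By contraction, every run satisfies

$$\|z^t\|\le Cq^t,\qquad \|x_c^t-z^t\|\le C(\eta+\delta). \tag{5}$$

For $k\in\mathbb Z^n$, write $|k|=\sum_i|k_i|$.

**Definition 1.** *An instance is* regular *if $\inf_t\|z^t-x_c^*\|>0$ and there are $\theta\in(0,\infty)^n$, $\gamma_0>0$ and a real-analytic local diffeomorphism $\varphi$ fixing $0$ such that*

$$\varphi_i(z^t)=e^{-\theta_it}\big(1+O(e^{-\gamma_0t})\big)\quad(t\to\infty,\ 1\le i\le n), \tag{6}$$

$$|\langle k,\theta\rangle|\ge e^{-C|k|}\quad(k\in\mathbb Z^n\setminus\{0\}). \tag{7}$$

In words, agent $c$ avoids its own minimizer and displays $n$ nonresonant decay rates. Sec. V shows that this is the typical situation.

Put $\theta_-=\min_i\theta_i$ and $\theta_+=\max_i\theta_i$. By (6), $\|z^t\|\le Ce^{-\theta_-t}$.

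Let $\mathcal E$ be the algebra of entire functions that are real on $\mathbb R^n$ and have finite norm $\|g\|_*\triangleq\sup_{S_{2r}}|g|$. By Cauchy's estimates, the first two derivatives of $g\in\mathcal E$ are bounded by $C\|g\|_*$ on $S_r$.

We may assume that every $\varphi_i$ lies in $\mathcal E$. Indeed, let $\sin$ and $\arcsin$ act coordinatewise, and replace $\varphi$ by $P\circ\sin$, where $P$ is a Taylor polynomial of $\varphi\circ\arcsin$. If its degree is at least $(\theta_++\gamma_0)/\theta_-$, then (6) is preserved.

### C. Two Interpolation Estimates

Let $I_d=\{0,\dots,d-1\}^n$, and let $\mathcal P_d$ be the space of real polynomials $P(y)=\sum_{k\in I_d}P_ky^k$. For complex $y$ with $\|y\|_\infty\le R$,

$$|P(y)|\le\big(2e(1+R)\big)^{nd}\max_{k\in I_d}|P(k/d)|. \tag{8}$$

This follows from Lagrange's formula in each variable, since the moduli of the basis polynomials sum to at most $(2d(1+R))^{d-1}/(d-1)!$.

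The second estimate is our main tool. It shows that $d^n$ consecutive late iterates are interpolation nodes for $\mathcal P_d$, and that this survives perturbation. Isolating one exponential by a Lagrange polynomial, and bounding the resulting product along lattice lines, follows [10]. We add a rescaling that absorbs the perturbation.

**Lemma 1.** *Under (7), there is $A\ge\max\{1,\sum_i\theta_i\}$ with the following property. Let $d\ge1$ and $s\ge0$ be integers, and put $D=d^n$. Suppose that $y^t\in\mathbb R^n$ satisfy*

$$|y_i^te^{\theta_it}-1|\le e^{-AD}\qquad(s\le t<s+D,\ 1\le i\le n).$$

*Then any real values at these points are interpolated by a unique $P\in\mathcal P_d$, and*

$$\sum_{k\in I_d}|P_k|e^{-\langle k,\theta\rangle s}\le e^{AdD}\max_t|P(y^t)|. \tag{9}$$

*Proof.* The constants $C$ in this proof do not depend on $A$. Enumerate $I_d$ as $k^0,\dots,k^{D-1}$ so that $\mu_j=e^{-\langle k^j,\theta\rangle}$ is strictly increasing. Then $e^{-Cd}\le\mu_j\le1$. Define

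$$R_l=\prod_{i<l}\mu_i,\qquad B_{lj}=\mu_j^{\,l-j}\frac{R_j}{R_l},\qquad \Delta_j=\prod_{i\ne j}\big(1-e^{-|\langle k^i-k^j,\theta\rangle|}\big).$$

Since the $\mu_j$ increase, $0<B_{lj}\le1$ for $0\le l,j<D$.

We first bound $\Delta_j$. Split $I_d$ into $d^{n-1}$ lines parallel to the first axis. On each line, the numbers $\langle k-k^j,\theta\rangle$ form a progression with step $\theta_1$. At most two have modulus below $\theta_1$. By (7), each nonzero one among these contributes a factor of at least $e^{-Cd}$. The others together contribute at least $\prod_{i\ge1}(1-e^{-i\theta_1})^2>0$. Hence $\Delta_j\ge e^{-CD}$.

The $(j,l)$ entry of the inverse of the Vandermonde matrix $(\mu_j^l)_{l,j}$ is the coefficient of $\mu^l$ in

$$\prod_{i\ne j}\frac{\mu-\mu_i}{\mu_j-\mu_i}.$$

The coefficient in the numerator has modulus at most $2^DR_D/R_{l+1}$. The denominator has modulus $\mu_j^j\Delta_jR_D/R_{j+1}$. Since $\mu_j^l=R_lB_{lj}\mu_j^j/R_j$, we obtain

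$$|(B^{-1})_{jl}|\le\frac{2^D\mu_j}{\mu_l\Delta_j},\qquad \|B^{-1}\|_\infty\le e^{CD}.$$

For large $A$, the hypothesis gives $(y^{s+l})^{k^j}=\mu_j^{s+l}(1+\varepsilon_{lj})$ with $|\varepsilon_{lj}|\le2nDe^{-AD}$. In the unknowns $\hat P_j=P_{k^j}\mu_j^{s+j}/R_j$, the interpolation conditions read

$$\sum_jB_{lj}(1+\varepsilon_{lj})\hat P_j=P(y^{s+l})/R_l .$$

This matrix differs from $B$ by at most $2nD^2e^{-AD}$ in $\|\cdot\|_\infty$. For large $A$ it is therefore invertible, and its inverse has norm at most $2e^{CD}$. Finally, $|P_{k^j}|\mu_j^s\le|\hat P_j|$ and $1/R_l\le e^{CdD}$. Summing over $j$ and enlarging $A$ gives (9). □

## III. Limits of Every Attack

The results of this section hold for each run with $\|e_c^t\|\le\delta/2$ for all $t$, including runs without errors. They apply however the injections were chosen.

For such a run and a unit vector $v$, the function $f_c+\frac{\delta}{2\alpha}\langle v,\cdot\rangle$ is consistent. Thus

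$$U_\Omega\ge\frac\delta{2\alpha},\qquad U_*\ge\frac{\delta}{2\alpha L}, \tag{10}$$

even if the injections are unbounded. We now construct much larger invisible changes.

### A. Hiding the Gradient

• *Perturbation Design*

Our perturbation has double zeros at the early iterates and a zero of high order at the limit. For distinct $o,p\in\mathbb R^n$, let

$$\ell_{o,p}(x)=\sin\frac{\pi\langle x-o,p-o\rangle}{2\|p-o\|^2}.$$

This function vanishes at $o$ and equals $1$ at $p$. Its norm $\|\ell_{o,p}\|_*$ is bounded in terms of any positive lower bound on $\|p-o\|$.

**Lemma 2.** *For each $\kappa>0$ there are $C$ and $\omega_0>0$ with the following property. Let $\|p\|\ge\kappa$ and $\omega\ge\omega_0$, and let $Q\in\mathcal E$ satisfy $Q(p)=1$ and $\|Q\|_*\le e^H$. Consider a run with $\|e_c^t\|\le\delta/2$ in which each $x_c^t$ is a zero of $Q$ or has norm at most $e^{-\omega}$. Then some consistent $\tilde f$ satisfies*

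$$\|\nabla\tilde f(p)-\nabla f_c(p)\|\ge e^{-C(1+H+b/\omega)}.$$

*Proof.* Let $\ell=\ell_{0,p}$, and take a constant $C_1\ge\max\{2,\|\ell\|_*\}$. Fix a unit vector $v$ and a small constant $\sigma_0>0$. Define

$$G=\lceil2b/\omega\rceil+1,\qquad \sigma=\sigma_0e^{-2H}C_1^{-G},$$

$$h(x)=\sigma\,Q(x)^2\,\ell(x)^G\sin\langle v,x-p\rangle .$$

Then $\|h\|_*\le C\sigma_0$. The inequalities defining $\mathcal F$ are strict, so $\tilde f=f_c+h$ lies in $\mathcal F$ for small $\sigma_0$.

At a zero of $Q$ we have $\nabla h=0$. At a real point of norm at most $e^{-\omega}$ we have $|\ell|\le e^{-\omega/2}$, if $\omega_0$ is large. At such a point,

$$\|\nabla h\|\le C\sigma_0\,GC_1^{-G}e^{-\omega(G-1)/2}\le C\sigma_0e^{-b}.$$

For small $\sigma_0$, it follows that $\alpha\|\nabla h(x_c^t)\|\le\delta/2$ for all $t$. Hence $\tilde f$ is consistent. Finally, $\nabla h(p)=\sigma v$. □

• *Performance Analysis*

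**Theorem 1.** *For every instance there is $C$ such that, for all $a\in[1,\infty]$ and $b\ge1$, every run with $\|e_c^t\|\le\delta/2$ satisfies $U_\Omega\ge2^{-CK}$.*

*Proof.* Let $T=\lfloor b/K\rfloor$, so that $T\le\min\{a,b^{n/(n+1)}\}$. If $T$ is below a fixed constant, then $b\le CK$ and (10) suffices. We may therefore assume that $T$ is large. By (5),

$$\|x_c^t\|\le C(q^T+2^{-T})\le e^{-T/C}\qquad(t\ge T).$$

Take $d=\lfloor T^{1/n}\rfloor+1\le2K$. Since $\dim\mathcal P_d>T$, some nonzero $P\in\mathcal P_d$ vanishes at $\sin x_c^t$ for all $t<T$.

Fix a closed cube $\Omega'\subset\Omega\setminus\{0\}$. Its image under $\sin$ is a box with nonempty interior. Scale $P$ so that $Q=P\circ\sin$ satisfies $|Q|\le1$ on $\Omega'$ and $Q(p)=1$ at some $p\in\Omega'$. After an affine change of each variable, (8) gives $\|Q\|_*\le e^{Cd}$. Lemma 2 now applies with $H\le CK$ and $\omega=T/C$, for which $b/\omega\le CK$. □

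### B. Hiding the Minimizer

The dimension count above does not let us choose $p$, whereas (4) requires $p=x_c^*$. We obtain this point by treating the early iterates in blocks of geometrically growing length.

**Theorem 2.** *For every regular instance there is $C$ such that, for all $a\in[1,\infty]$ and $b\ge1$, every run with $\|e_c^t\|\le\delta/2$ satisfies $U_*\ge2^{-CK}$.*

*Proof.* Put $p=x_c^*$, which is nonzero by regularity, and put $\ell=\ell_{0,p}$. Fix $\varepsilon\in(0,1]$ with $2^{-1/\varepsilon}\le e^{-2(\theta_++\gamma_0)}$, and let $T=\lfloor\varepsilon b/K\rfloor$. As before, (10) lets us assume that $T$ exceeds any fixed constant.

*Step 1: The injections preserve (6) up to time $2T$.* Since $T\le\varepsilon\min\{a,b\}$,

$$\eta+\delta\le2e^{-2(\theta_++\gamma_0)T}. \tag{11}$$

Fix $0<\gamma<\min\{1,\gamma_0,\theta_-\}$. The maps $\varphi$ and $\ell$ are Lipschitz on $\mathbb R^n$. By (5), (6) and (11), there is a constant integer $t_0\ge A/\gamma$ such that

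$$|\varphi_i(x_c^t)e^{\theta_it}-1|\le e^{-\gamma t},\qquad|\ell(x_c^t)|\le e^{-\gamma t}\le\tfrac12\qquad(t_0\le t\le2T). \tag{12}$$

For large $T$, we also have $\|x_c^t\|\le e^{-\gamma T}$ for all $t\ge T$, and $\|x_c^t-p\|\ge1/C$ for all $t$.

*Step 2: One block.* For $t_0\le s<T$, let $d=\lfloor(\gamma s/A)^{1/n}\rfloor\ge1$ and $D=d^n$. Then

$$2^{-n}\gamma s/A\le D\le\gamma s/A\le s .$$

By (12), Lemma 1 applies to the points $\varphi(x_c^t)$ with $s\le t<s+D$. Fix an integer $E\ge2A/\gamma$, and choose $P\in\mathcal P_d$ with

$$P(\varphi(x_c^t))=\frac{\ell(x_c^t)^{Ed}}{1-\ell(x_c^t)}\qquad(s\le t<s+D).$$

These values have modulus at most $2e^{-2Ads}$. Since $\langle k,\theta\rangle\le Ad$ on $I_d$, (9) gives

$$\sum_k|P_k|\le e^{Ad(s+D)}\cdot2e^{-2Ads}\le2 .$$

Consequently,

$$Q_s=\ell^{Ed}-(1-\ell)\,(P\circ\varphi)$$

vanishes at the iterates of the block, equals $1$ at $p$, and satisfies $\|Q_s\|_*\le e^{Cd}\le e^{Cs^{1/n}}$.

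*Step 3: All blocks.* Start at $s=t_0$, and pass from $s$ to $s+D$ as long as $s<T$. Let $Q$ be the product of the resulting functions $Q_s$ and of $\ell_{x_c^t,p}$ for $t<t_0$. Then $Q(p)=1$, and $Q(x_c^t)=0$ for all $t<T$.

Successive values of $s$ have ratio at least $1+2^{-n}\gamma/A$. The sum of $s^{1/n}$ over the blocks is therefore at most $CT^{1/n}\le CK$, which gives $\|Q\|_*\le e^{CK}$. Apply Lemma 2 with $\omega=\gamma T$, for which $b/\omega\le CK$, and then use (4). □

**Remark 1.** *Lemma 2 holds, with the same proof, for any bounded sequence of step sizes. Suppose that a passive error-free run has $\|x_c^t\|=O(t^{-\beta})$ for some $\beta>0$ and stays away from $x_c^*$. Take $Q=\prod_{t<\sqrt b}\ell_{x_c^t,x_c^*}$ and $\omega$ of order $\log b$. Then at most $O(b/\log b)$ bits of $x_c^*$ can be guaranteed. We do not prove a matching attack for diminishing steps.*

## IV. An Attack That Meets the Limits

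### A. Algorithm Design

We now assume full neighborhood information as in [8], so agent $m$ knows the states and weights appearing in (3). It first watches the transient. It then sends isolated small injections that place agent $c$ on a grid near its limit. Steering the agent to chosen interpolation nodes was suggested in [8, Remark 2].

Define

$$C_0=(4e)^n\max\{1,2/r\},\qquad a'=\max\{a,2\log_2C_0\},$$

$$d_1=\lceil b/a'\rceil,\qquad\tau=\lceil b/(\alpha\zeta)\rceil .$$

When $a=\infty$, we have $d_1=0$ and nothing is injected.

**Algorithm 1: Observe, Then Probe**

1. Enumerate $I_{d_1}$ as $k^1,\dots,k^{d_1^n}$.
2. Set $u^{j\tau}=2^{-a'}k^j/(nd_1)$ for $1\le j\le d_1^n$, and $u^t=0$ otherwise.
3. Record the states of agent $c$ and its neighbors up to time $(d_1^n+1)\tau$.
4. Output any $\tilde f\in\mathcal F$ that satisfies (3) on the record, together with its minimizer.

The last step is a convex feasibility problem, and $f_c$ is one solution. We analyze its accuracy and make no claim about its computational cost.

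### B. Performance Analysis

We use a standard consequence of Hadamard's three-circles theorem.

**Lemma 3.** *Let $g$ be holomorphic on $S_r$ with $|g(x)|\le C_2(1+\|x\|)$. Suppose that $|g|\le e^{-\beta}$ on the complex ball $\|x\|\le e^{-\omega}$, where $\beta\ge0$, $\omega\ge1$ and $e^{-\omega}<r$. Then $|g|\le Ce^{-\beta/(C\omega)}$ on the real ball $\|x\|\le R$, where $C$ depends only on $C_2$, $r$ and $R$.*

*Proof.* Let $\psi$ map the unit disc conformally onto the rectangle $\{|\operatorname{Re}s|<R+1,\ |\operatorname{Im}s|<r\}$, with $\psi(0)=0$. The preimage of $[-R,R]$ lies in a disc of radius $\rho_0<1$. By the Schwarz lemma, $|\psi(s)|\le C_3|s|$ for some $C_3\ge1/\rho_0$.

For a real unit vector $v$, the function $g(\psi(s)v)$ is bounded by $C$ on the unit disc and by $e^{-\beta}$ on $|s|\le e^{-\omega}/C_3$. By the three-circles theorem, on $|s|\le\rho_0$ it is bounded by

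$$C\exp\Big(-\beta\,\frac{\ln(1/\rho_0)}{\omega+\ln C_3}\Big).\qquad\square$$

**Theorem 3.** *For every regular instance there are $C$ and $b_0$ such that the following holds for all $a\in[1,\infty]$, all $b\ge b_0$ and all errors bounded by $\delta$. Every output of Algorithm 1 satisfies*

$$\sup_\Omega\|\nabla\tilde f-\nabla f_c\|\le2^{-K/C},\qquad\|\tilde x^*-x_c^*\|\le2^{-K/C}.$$

*Proof.* Enlarge $\Omega$ so that it contains $x_c^*$. Let $g$ be a component of $\nabla\tilde f-\nabla f_c$. By (3), $|g(x_c^t)|\le2\delta/\alpha$ for $t<(d_1^n+1)\tau$. Moreover, $g$ is $2M$-Lipschitz on $S_r$. It therefore satisfies the growth bound of Lemma 3, uniformly in $\tilde f$.

*Step 1: The transient.* Fix an integer $E\ge\max\{(A+1)/\gamma_0,\ 4A/\theta_-\}$, and set

$$d=\Big\lfloor\Big(\frac{b\ln2}{E\theta_-}\Big)^{1/(n+1)}\Big\rfloor,\qquad D=d^n,\qquad s=ED .$$

Then $\delta\le e^{-\theta_-sd}$. For large $b$, we have $s+D=O(b^{n/(n+1)})<\tau$, so nothing has been injected by time $s+D$. By (5) with $\eta=0$, we get $|g(z^t)|\le C\delta$ for $s\le t<s+D$. By (6), the corresponding points $y^t=\varphi(z^t)$ satisfy the hypothesis of Lemma 1.

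The function $g\circ\varphi^{-1}$ is holomorphic and bounded by $C$ on a fixed polydisc about $0$. Let $P$ be the part of its Taylor series with exponents in $I_d$. Every omitted term has degree at least $d$. By Cauchy's estimates,

$$|g\circ\varphi^{-1}-P|\le(Ce^{-\theta_-s})^d\quad\text{on }\{|y_i|\le2e^{-\theta_is}\text{ for all }i\}.$$

In particular, $|P(y^t)|\le C^de^{-\theta_-sd}$. By (9), on the complex polydisc with radii $e^{-\theta_is}$,

$$|g\circ\varphi^{-1}|\le C^de^{AdD-\theta_-sd}\le e^{-\theta_-sd/2}$$

for large $b$. The map $\varphi$ sends the complex ball of radius $e^{-\theta_+s}/C$ into this polydisc. Lemma 3, with $\beta=\theta_-sd/2$ and $\omega\le Cs$, gives

$$\sup_\Omega|g|\le Ce^{-d/C}\le C\exp\big(-b^{1/(n+1)}/C\big). \tag{13}$$

*Step 2: The probes.* Suppose that $a<\infty$. Since $q^\tau\le\delta$, contraction gives

$$\|X^{j\tau}-X^\infty\|\le Cq^\tau+\sum_{i\ge1}q^{i\tau-1}+C\delta\le C\delta\qquad(j\ge1).$$

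Put $\rho=w_{cm}2^{-a'}/n$. Then $x_c^{j\tau+1}$ lies within $C\delta$ of $\rho k^j/d_1$, so $|g|\le C\delta$ on the grid $\rho I_{d_1}/d_1$.

Truncate the Taylor series of $g$ to exponents in $I_{d_1}$. On the polydisc of radius $\rho\le r/2$, the remainder is at most $C(2\rho/r)^{d_1}$. Note that $\rho^{d_1}\le\delta$ and $C_0^{d_1}\le C_02^{b/2}$. By (8), on this polydisc,

$$|g|\le C(4e)^{nd_1}\big(\delta+(2\rho/r)^{d_1}\big)\le CC_0^{d_1}\delta\le e^{-b/4}$$

for large $b$. Since $\ln(1/\rho)\le Ca$, Lemma 3 gives

$$\sup_\Omega|g|\le Ce^{-b/(Ca)}. \tag{14}$$

The larger of $b^{1/(n+1)}$ and $b/a$ is at least $K/2$, and $K\to\infty$ as $b\to\infty$, uniformly in $a$. The theorem follows from (13), (14) and (4). □

Combining Theorems 1–3 gives the main result.

**Corollary 1.** *(Precision Law) Fix a regular instance and assume full neighborhood information. As $b\to\infty$, uniformly in $a\in[1,\infty]$, the optimal number of bits that can be guaranteed about $x_c^*$, or about $\nabla f_c$ on $\Omega$, is*

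$$\Theta\big(b^{1/(n+1)}+b/a\big).$$

A passive attacker thus needs updates accurate to order $k^{n+1}$ bits to learn $k$ bits of the minimizer. Injections smaller than $2^{-b^{n/(n+1)}}$ gain at most a constant factor, although they may be far larger than the errors. At the other end, any fixed amplitude attains the order $b$ allowed by (10). Algorithm 1 does this with finitely many injections, after which the network returns to within $O(\delta)$ of its nominal limit.

**Remark 2.** *Regularity cannot simply be dropped. If $x_c^0=x_c^*$, then $U_*\le2\delta/(\alpha\zeta)$ without any injection. If the nominal trajectory lies in a hyperplane that misses $x_c^*$, one sine factor vanishes on all of it. Lemma 2 then gives $U_*\ge1/C$ on the nominal run for every $b$.*

## V. Regular Instances and an Example

### A. Regularity Is Typical

**Theorem 4.** *Fix $W$ and the objectives, with $x_c^*\ne x^*$. Suppose that the vector $\nu$ of eigenvalues of $\nabla^2f(x^*)$ satisfies $|\langle k,\nu\rangle|\ge|k|^{-C}/C$ for some $C$ and all nonzero $k\in\mathbb Z^n$. Then there is $\alpha_0>0$ such that, for almost every $\alpha\in(0,\alpha_0)$, the instance is regular for almost every $X^0\in\mathbb R^{Nn}$.*

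The condition on $\nu$ is automatic for $n=1$, and it holds for almost every $\nu$ by the Borel–Cantelli lemma. Steps 2 and 3 below are standard normal-form constructions; compare [13], [14].

*Proof. Step 1: The rates.* Let $\Pi$ be the orthogonal projection onto the consensus subspace. For $\alpha>0$, the fixed-point equation is equivalent to

$$\Pi\nabla F(X)=0,\qquad(I-W\otimes I)X+\alpha(I-\Pi)\nabla F(X)=0 .$$

At $\alpha=0$ this system has the solution $\mathbf 1\otimes x^*$, and its Jacobian there is block triangular and invertible. Hence $X^\infty$ extends analytically to $\alpha=0$. In particular, $x_c^\infty\ne x_c^*$ for small $\alpha$.

The matrix $J=D\Psi(X^\infty)$ is symmetric and analytic in $\alpha$. By Rellich's theorem [15, Ch. II], such a family has analytic eigenvalues and analytic orthonormal eigenvectors. The $n$-fold eigenvalue $1$ of $W\otimes I$ splits into

$$\lambda_i=1-\alpha\nu_i/N+O(\alpha^2),\qquad1\le i\le n .$$

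At $\alpha=0$, the corresponding eigenvectors $v_1,\dots,v_n$ span the consensus subspace. For small $\alpha$, their blocks at agent $c$ are therefore linearly independent. All other eigenvalues then have modulus below $\lambda_-\triangleq\min_{i\le n}\lambda_i$. Set $\theta_i=-\ln\lambda_i$.

We use the following minimum-modulus theorem [16, Ch. I, Theorem 11]. Let $g$ be holomorphic on $|\alpha|\le2eR$ with $g(0)=1$, and let $0<\epsilon\le1$. Then, on $|\alpha|\le R$ and outside discs whose radii sum to at most $4\epsilon R$,

$$\ln|g(\alpha)|\ge-\Big(2+\ln\frac{3e}{2\epsilon}\Big)\ln\max_{|\alpha'|\le2eR}|g(\alpha')| .$$

Apply it, with a fixed small $R$, to

$$g_k(\alpha)=\frac{N\langle k,\theta(\alpha)\rangle}{\alpha\langle k,\nu\rangle},\qquad\epsilon=|k|^{-n-1}.$$

Here $|g_k|\le C|k|^C$, and the values of $\epsilon$ are summable over $k\ne0$. By Borel–Cantelli, almost every small $\alpha$ satisfies $|g_k(\alpha)|\ge\exp(-C\ln^2(2|k|))$ for all but finitely many $k$. Discarding the countably many zeros of the $g_k$ gives (7). Fix such an $\alpha$.

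*Step 2: The amplitudes.* Center the coordinates at $X^\infty$. No product of two or more eigenvalues of $J$ equals any of $\lambda_1,\dots,\lambda_n$. Indeed, (7) excludes products of these $n$ eigenvalues, and every other product has modulus below $\lambda_-$. Thus $P\mapsto P\circ J-\lambda_iP$ is invertible on the homogeneous polynomials of each degree at least two.

On a small complex ball, $\|\Psi(X)\|\le q_1\|X\|$ with $q_1<1$. Choose $j\ge2$ with $q_1^j<\lambda_-$. Solving degree by degree gives polynomials $\pi_i(X)=\langle v_i,X\rangle+O(\|X\|^2)$ with

$$\pi_i\circ\Psi-\lambda_i\pi_i=O(\|X\|^j).$$

By telescoping, $\lambda_i^{-t}\pi_i\circ\Psi^t$ converges uniformly on the ball. Its limit $\xi_i$ is analytic, has gradient $v_i$ at $0$, and satisfies $\xi_i\circ\Psi=\lambda_i\xi_i$.

Since $\Psi$ is a global contraction, this identity extends $\xi_i$ analytically to $\mathbb R^{Nn}$. A nonzero real-analytic function has a null zero set, so $\xi_i(X^0)\ne0$ for almost every $X^0$. Likewise, each $z^t-x_c^*$ is analytic in $X^0$ and nonzero at $X^0=X^\infty$. Together with $x_c^\infty\ne x_c^*$, this gives $\inf_t\|z^t-x_c^*\|>0$ for almost every $X^0$.

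*Step 3: The chart.* Use local coordinates $(y,\hat y)$, where $y=\xi(X)$ and $\hat y$ collects the components along the remaining eigenvectors. With $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$, the map $\Psi$ becomes

$$(y,\hat y)\mapsto\big(\Lambda y,\ \hat J\hat y+Z(y,\hat y)\big).$$

Here $\|\hat J\|<\lambda_-$, and $Z$ has no constant or linear terms.

Write $\lambda^k=\prod_{i\le n}\lambda_i^{k_i}$. Only finitely many monomials $y^k$ have $\lambda^k\ge\lambda_-$, and $\lambda^kI-\hat J$ is invertible for each of them. By induction on the degree, there is a polynomial $\Gamma(y)=O(\|y\|^2)$ such that

$$\hat J\Gamma(y)+Z(y,\Gamma(y))-\Gamma(\Lambda y)$$

contains only monomials with $\lambda^k<\lambda_-$. Choose $\lambda_*\in(\|\hat J\|,\lambda_-)$ above all these values of $\lambda^k$.

Along the nominal trajectory, $y^t=\Lambda^t\xi(X^0)$, so the displayed expression is $O(\lambda_*^t)$. Hence

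$$\|\hat y^{t+1}-\Gamma(y^{t+1})\|\le(\|\hat J\|+o(1))\,\|\hat y^t-\Gamma(y^t)\|+O(\lambda_*^t),$$

which gives $\hat y^t=\Gamma(y^t)+O(\lambda_*^t)$.

Let $\chi(y)$ be the block at agent $c$ of the point with coordinates $(y,\Gamma(y))$. By Step 1, $D\chi(0)$ is invertible. Since $z^t=\chi(y^t)+O(\lambda_*^t)$, the functions $\varphi_i=(\chi^{-1})_i/\xi_i(X^0)$ satisfy (6) with $\gamma_0=\ln(\lambda_-/\lambda_*)$. □

### B. A Numerical Example

The gap is already visible for $n=1$ and $b=53$. Take two agents, with all weights equal to $1/2$, $\alpha=1/4$, and

$$f_c(x)=\tfrac12(x-1)^2,\qquad f_m(x)=\tfrac12\big(x+\tfrac32\big)^2,\qquad(x_c^0,x_m^0)=\big(-1,-\tfrac32\big).$$

Then $z^t=-(3/4)^t$. Let $\zeta=1/2$, $L=M=2$ and $r=\pi/2$, and let $h$ be a real antiderivative of

$$h'(x)=\frac1{16}\prod_{t=0}^{13}\tanh\frac{x-z^t}2 .$$

We have $|h''|\le7/16$ on $\mathbb R$ and $|h''|\le7/8$ on $S_r$, so $f_c+h\in\mathcal F$. The derivative $h'$ vanishes at the first 14 iterates. At all later ones,

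$$\alpha|h'(z^t)|\le2^{-20}(3/4)^{91}<2^{-57}.$$

Thus $f_c+h$ is consistent with the entire nominal run. By (4), its minimizer differs from $x_c^*=1$ by at least $\tanh(1/2)^{14}/32>2^{-21}$. A passive attacker therefore obtains fewer than 21 bits. The manipulation in [8] makes agent $c$ run gradient descent on $f_c$, which brings it asymptotically within $\delta/\alpha=2^{-51}$ of $x_c^*$.

## VI. Conclusion

For constant-step DGD on regular analytic instances, the best inference attack with full neighborhood information obtains $\Theta(b^{1/(n+1)}+b/a)$ bits of the critical agent's gradient and minimizer. This determines, up to a constant factor, how far interpolation can be improved and how large a manipulation must be to outperform it.

The constants depend on the instance and the dimension, and we have not optimized them. Other open questions are the sharp law for diminishing steps, the effect of random errors that can be averaged, and the least number of injections needed at a given amplitude.
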